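# The Control Effort of Prescribed Steady State Performance in Large Vehicular Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The protocols of Verginis, Bechlioulis, Dimarogonas and Kyriakopoulos keep the spacing errors of a platoon in an envelope that does not depend on the number $N$ of vehicles, under both the predecessor-following and the bidirectional architecture. We determine how much force this requires. We consider constant symmetric envelopes and at most quadratic drag, with fixed bounds on the masses, the disturbances, the leader's velocity, and the initial velocities and forces. For any fixed gains, the worst-case force has exact order $\ln^6N/\ln\ln N$ under predecessor following and $N^2/\ln N$ under bidirectional control. The lower bounds use drag-free vehicles, and the bidirectional one uses an abrupt change of the leader's speed. The separation persists without such a change. Behind a leader at constant positive speed, arbitrarily small high-frequency disturbances can drive the forces in a bidirectional platoon of identical vehicles to $N^{1/2-\epsilon}$.

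## I. Introduction

The choice between the predecessor-following (PF) and the bidirectional (BD) architecture largely decides how a platoon behaves as it grows. For double integrators with identical linear controllers and constant spacing, disturbances are amplified geometrically along a PF platoon, but only polynomially along a symmetric BD one [2], [3]. Simulations in [4] suggest that nonlinear feedback can change this ranking.

Prescribed performance control [5] seems to remove the distinction. In [1], each vehicle turns its measured gaps into a reference velocity through a barrier function, and tracks that reference through a second barrier. Both architectures then keep all spacing errors in a designer's envelope, for every $N$ and without a vehicle model. The forces are shown to be bounded for each $N$. Their dependence on $N$ is not determined, and input constraints are left open. So what does this size-independent performance cost, and is the cost the same for both architectures?

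Later work obtains bounds uniform in $N$ by changing the problem. The funnel controller of [6] uses relative velocities and a headway term, and its analysis assumes that the masses eventually decrease geometrically along the string. The controller of [7] respects input limits, but it uses relative velocities and a known speed limit, and it relaxes the envelope during saturation. To our knowledge, the growth of the force needed by the protocols of [1] has not been determined.

In this work we find its exact order for constant symmetric envelopes, under the uniform bounds of Assumption A1 below. It is $\ln^6N/\ln\ln N$ for PF and $N^2/\ln N$ for BD. Thus the architecture that linear theory ranks lower is exponentially cheaper here. Speeds are polylogarithmic in both cases. The difference is that a moving BD platoon is under tension: its front gaps lie very close to the envelope, where the barrier is stiff. For identical vehicles, this stiffness gives polynomial forces even when the leader cruises and the disturbances are arbitrarily small.

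The proofs adapt several classical ideas. The PF bound measures bursts of speed as in network calculus [8]. It exploits a regularizing effect of convexity akin to Oleinik's estimate [9] and to results for Hamilton–Jacobi equations with rough forcing [10]. The BD bound uses De Giorgi truncation, frozen coefficients, the adjoint method [11], and an entropy estimate in the spirit of Nash [12].

## II. Problem Statement

As in [1], a leader with position $p_0$ and velocity $v_0$ is followed by vehicles
$$\dot p_i=v_i,\qquad m_i\dot v_i=f_i(v_i)+u_i+w_i(t),\qquad i=1,\dots,N. \tag{1}$$
We absorb the desired gaps into the positions, so the spacing errors are $e_i=p_{i-1}-p_i$. Fix half-widths $M,\rho>0$ for the spacing and velocity envelopes, and gains $k_p,k_v>0$. Define
$$V(e)=\frac{2k_pM}{M^2-e^2}\ln\frac{M+e}{M-e},\qquad K(z)=\frac{2k_v\rho}{\rho^2-z^2}\ln\frac{\rho+z}{\rho-z}.$$
With $\phi_i=V(e_i)$ and $\phi_{N+1}=0$, the protocols of [1] for constant symmetric envelopes are
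$$u_i=K(y_i-v_i),\qquad y_i=\begin{cases}\phi_i&\text{(PF)},\\ \phi_i-\phi_{i+1}&\text{(BD)}.\end{cases} \tag{2}$$
By [1, Theorem 1], if
$$|e_i|<M,\qquad |y_i-v_i|<\rho \tag{3}$$
hold initially, then the solution exists and satisfies (3) for all $t\ge0$.

**Assumption A1.** For fixed positive constants $\bar m,\bar f,W,\bar v,\bar u$:

- $0<m_i\le\bar m$, and $f_i$ is locally Lipschitz with $|f_i(v)|\le\bar f(1+v^2)$;
- $w_i$ is piecewise continuous with $|w_i|\le W$;
- $v_0$ is continuous with $|v_0|\le\bar v$;
- the initial state satisfies (3), $|v_i(0)|\le\bar v$ and $|u_i(0)|\le\bar u$.

Let $U_N$ and $S_N$ be the suprema of $|u_i(t)|$ and $|v_i(t)|$ over all $i$, $t$ and all platoons of size $N$ satisfying A1. The problem is to find their growth in $N$.

Throughout, $N$ is large, and $C$ denotes positive constants depending only on the fixed parameters. We write $X\asymp Y$ if $C^{-1}Y\le X\le CY$.

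The function $V$ is odd, has $V'>0$, and is convex on $[0,M)$. Put $E=V^{-1}$ and $a(\phi)=V'(E(\phi))=1/E'(\phi)$. As $s=M-e\to0$, the functions $V,V',V''$ are asymptotic to $k_p\ln(1/s)$ times $s^{-1},s^{-2},2s^{-3}$. Hence, as $\phi\to\infty$,
$$a(\phi)\sim\frac{\phi^2}{k_p\ln\phi},\qquad E''(\phi)\sim-\frac{2E'(\phi)}{\phi}. \tag{4}$$
Writing $\langle\phi\rangle=2+|\phi|$, we get for all $\phi$
$$\frac{\langle\phi\rangle^2}{C\ln\langle\phi\rangle}\le a(\phi)\le C\langle\phi\rangle^2,\qquad |a'(\phi)|\le\frac{Ca(\phi)}{\langle\phi\rangle}. \tag{5}$$
Likewise, $0<K'(0)\le K'\le C(1+K^2)$.

The following lemma reduces force bounds to kinematic ones.

**Lemma 1.** On any interval $[0,t_1]$,
$$|u_i|\le\max\{\bar u,\ \bar m\sup|\dot y_i|+\sup|f_i(v_i)|+W\}.$$

*Proof:* The error $z=y_i-v_i$ obeys $m_i\dot z=m_i\dot y_i-K(z)-f_i-w_i$. So $|z|$ decreases whenever $|K(z)|$ exceeds the second entry of the maximum. ∎

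## III. Main Results

**Theorem 1.** Consider the platoon (1) with the protocols (2), under Assumption A1.

(a) For the PF architecture, $U_N\asymp\ln^6N/\ln\ln N$ and $S_N\asymp\ln^2N$.

(b) For the BD architecture, $U_N\asymp N^2/\ln N$ and $S_N\le C\ln^4N$.

The lower bounds are attained by identical drag-free vehicles. In (a) the leader stays at rest. In (b) there are no disturbances, but the leader changes speed abruptly, as both A1 and [1] allow. The second theorem needs no such maneuver and permits drag.

**Theorem 2.** Consider (1), (2) under the BD architecture, with identical vehicles of mass $m$ and locally Lipschitz drag $f$. Let the leader move at constant speed $v_*>0$, with $f(v_*)\le0$, and let the platoon start at its cruising equilibrium. For every $W>0$, every $\epsilon\in(0,1/2)$ and all large $N$, there are piecewise continuous disturbances $|w_i|\le W$ under which some force reaches $N^{1/2-\epsilon}$ in magnitude.

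**Remark 1.** *(Actuator Limits)* Suppose the actuators deliver a large force $U$. By Theorem 1, the largest platoon guaranteed to avoid saturation has $\ln N\asymp(U\ln U)^{1/6}$ under PF, and $N\asymp(U\ln U)^{1/2}$ under BD. The gains affect only the constants.

**Remark 2.** *(Constant Envelopes)* Constant envelopes belong to the family in [1] and describe the steady state of the shrinking ones. A shrinking envelope has a separate cost. If all errors must fall by a fixed amount in a fixed time, the last vehicle needs a speed of order $N$ under any controller. This is the peaking effect of [13].

### A. Predecessor Following: Upper Bounds

Under PF, (3) gives
$$E(v_i-\rho)<e_i<E(v_i+\rho). \tag{6}$$
The next lemma shows that doubling or halving a large speed $c$ takes a number of vehicles exponential in $\sqrt c$.

**Lemma 2.** There are constants $c_*,C_*$ with the following property. Let vehicles $j,\dots,j+n$ have speeds at most $B$ in magnitude on $J=[t_0,t_1]$, where $B\ge2$. Suppose $c\ge c_*$ and $\sqrt c\ge C_*\ln(nB)$.

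(i) If $v_j\le c$ on $J$ and all these vehicles have $v_i(t_0)\le c$, then they all have $v_i<2c$ on $J$.

(ii) If $v_j\ge c$ on $J$ and all these vehicles have $v_i(t_0)\ge c$, then they all have $v_i>c/2$ on $J$.

*Proof:* Put $\sigma=\sqrt{5\rho c}$. By (4), for large $c$ and all $k\in[c/2,2c]$,
$$2E(k-\rho)>E(k-\sigma+\rho)+E(k+\sigma+\rho). \tag{7}$$
Indeed, concavity contributes $(2+o(1))E'(k)\sigma^2/k$, while the shifts cost $(4\rho+o(1))E'(k)$.

For (i), let
$$D(k)=\max_{i,\ s\le t}\,[p_i(t)-p_i(s)-k(t-s)],$$
with $s,t\in J$. Since $|e_i|<M$, we have $D(c)\le2Mn$. For $c+\sigma\le k\le2c$, maximize
$$Z=\sum_\pm\,[p_i(t)-p_i(s_\pm)-(k\pm\sigma)(t-s_\pm)]$$
over $i$ and $s_\pm\le t$. Taking $s_+=s_-$ shows that $\max Z\ge2D(k+\sigma)$.

Suppose $\max Z>D(k-\sigma)$. Each bracket is at most $D(k-\sigma)$, so both are positive at a maximizer. Hence $i>j$ and $s_\pm<t$. Optimality gives $v_i(t)\ge k$ and $v_i(s_\pm)\le k\pm\sigma$; when $s_\pm=t_0$, the latter holds by hypothesis. Replacing $i$ by $i-1$ changes $Z$ by $2e_i(t)-e_i(s_+)-e_i(s_-)$. This is positive by (6) and (7), a contradiction. Therefore
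$$D(k+\sigma)\le\tfrac12D(k-\sigma),\qquad\text{and so}\qquad D(5c/4)\le2Mn\,2^{-\lfloor c/(8\sigma)\rfloor}. \tag{8}$$

If some $v_i$ reaches $2c$, it crosses $[3c/2,2c]$. By (4) and (6), $e_i$ changes by at least $1/c$ during the crossing. As $|\dot e_i|\le2B$, the crossing lasts at least $1/(2Bc)$. Thus $D(5c/4)\ge1/(8B)$, which contradicts (8) for large $C_*$.

For (ii), define $D$ and $Z$ by the same formulas with $s,s_\pm\ge t$, and take $c/2\le k\le c-\sigma$. If $\max Z>D(k+\sigma)$, the same optimality inequalities hold, with the hypothesis now covering $t=t_0$. We obtain $D(k-\sigma)\le D(k+\sigma)/2$, so $D(3c/4)$ obeys the bound in (8). A crossing of $[c/2,2c/3]$ would give $D(3c/4)\ge1/(24B)$, again a contradiction. ∎

*Proof of the upper bounds in Theorem 1(a):* Let $B$ be the largest $|v_i|$ on $[0,t_1]$. Since (6) is symmetric under a change of sign, we may assume it is attained by a positive velocity. If $B/3\ge\max\{c_*,\bar v,1\}$, the conclusion of Lemma 2(i) fails for $j=0$ and $c=B/3$. Hence $\sqrt{B/3}<C_*\ln(NB)$, and $B\le C\ln^2N$.

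By (4), $|\dot y_i|=a(y_i)|v_{i-1}-v_i|\le C\ln^6N/\ln\ln N$. The drag is $O(\ln^4N)$, so Lemma 1 gives the force bound. ∎

### B. Predecessor Following: Lower Bounds

*Proof of the lower bounds in Theorem 1(a):* Take $f_i=0$ and $m_i=\bar m$, and fix $\eta\in(0,\rho)$ with $K(\eta)<W$. We build a position field $P(x,t)$, where $x$ is a continuous vehicle label increasing toward the leader. Thus $P_x$ represents the spacing error and $P_t$ the velocity. Uniform motion at speed $c$ is $\Pi_c=E(c)x+ct$.

The proof has four phases. The first three create a fast wave using gentle accelerations. The last shows that this wave steepens into a shock.

*Phase I (leaving rest).* Let $\mathcal B=\{(e,v):|V(e)-v|<\eta/2\}$, an open connected set. For any $g,g'\in\mathcal B$, there is a smooth $G$ on $\mathbb R^2$ with gradient in $\mathcal B$, equal to $g\cdot\xi$ outside the unit disc, and with gradient $g'$ near the origin.

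For nearby $g,g'$, take $G(\xi)=g\cdot\xi+\chi(\xi)(g'-g)\cdot\xi$ with a cutoff $\chi$. In general, subdivide a path from $g$ to $g'$, and insert a rescaled copy of each perturbation into the affine region of the previous one.

Apply this with $g=(0,0)$ and $g'=(E(c_0),c_0)$, where $c_0$ is a large constant. The field $\frac N2G(2\xi/N)$ vanishes for $|\xi|\ge N/2$ and has second derivatives $O(1/N)$. Up to a constant, it equals $\Pi_{c_0}$ on a disc of radius proportional to $N$.

*Phase II (nested tents).* Put $\Delta_k=\frac12\sqrt{\eta c_k}$ and $c_{k+1}=c_k+\Delta_k$, so that $c_k\sim\eta k^2/16$. Let $s_k^+$ and $s_k^-$ be the chord slopes of $E$ on $[c_k,c_k+\Delta_k]$ and $[c_k-\Delta_k,c_k]$. Set $\gamma_k=s_k^--s_k^+>0$. For $x\ge0$, define
$$T_k=\Delta_k\max\{0,\ \min\{t+s_k^+x,\ \gamma_kL_k-t-s_k^-x\}\}.$$
This tent is supported on a triangle with apex at $x=L_k$. On its two faces, $\Pi_{c_k}+T_k$ has the gradients of $\Pi_{c_k\pm\Delta_k}$. The fast face is
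$$0<t+s_k^+x<\gamma_k(L_k-x)/2 .$$

Take $L_{k+1}=L_k/8$. By (4), both $\gamma_{k+1}/\gamma_k$ and $(s_k^+-s_{k+1}^+)/\gamma_k$ are close to $1$. So on the support of $T_{k+1}$,
$$\gamma_kx/2\le t+s_k^+x\le\gamma_kL_k/4 .$$
Thus $T_{k+1}$ sits inside the fast face of $T_k$. In the region $x\ge X$, its distance from the edges of that face is at least $\gamma_kX/C$.

Let $k_1=\lfloor\frac13\log_8N\rfloor$. Add the tents $0\le k<k_1$ inside the disc of Phase I, with $L_0$ a small fixed multiple of $N$. The last fast face has speed
$$c=c_{k_1}\asymp\ln^2N$$
and contains a disc of radius $N^{3/5}$.

Move the origin to the center of this disc. In the new coordinates, add a second family of tents $k_1\le k<\lfloor3k_1/2\rfloor$, restarting with $L_{k_1}=N^{1/2}$. Its last tent has $L_k\ge N^{1/3}$, and its fast face has speed $(9/4+o(1))c$.

*Phase III (realization).* Fix a small $\theta\in(0,1/16)$. Mollify the tents with a symmetric kernel of radius $N^{\theta/2}$, and call the total field $P$.

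For $x\ge N^\theta$, the kernel meets the edges of at most one tent. So, on the tents, $(P_x,P_t)$ is an average of points $(E(v),v)$ with $|v-c_k|\le\Delta_k$ for a single $k$. By (4),
$$0\le E(P_t)-P_x\le\tfrac12\Delta_k^2\max_{|v-c_k|\le\Delta_k}|E''(v)|\le\tfrac{\eta}{3}E'(P_t).$$
Hence $|V(P_x)-P_t|\le\eta/2$ throughout $x\ge N^\theta$. The second derivatives of $P$ are at most $N^{-\theta/2+o(1)}$.

Let $n=\lfloor N^{2\theta}\rfloor$, $j=N-n$ and $J=[-2N^{1/2},N^{1/4}]$. For $i\le j$, prescribe
$$p_i(t)=P(N^\theta+j-i,\ t).$$
For $i>j$, use the same formula without the second family until $J$ begins, and set $w_i=0$ afterwards. The second family vanishes on $x\ge N^\theta$ before $J$, so these prescriptions are compatible. The leader stays at rest, and at early times so does the whole platoon; we start the motion at such a time.

Along the prescribed motions, $e_i=P_x+O(N^{-\theta/2+o(1)})$, $V'=N^{o(1)}$ and $\dot v_i=o(1)$. Therefore $|V(e_i)-v_i|\le\eta$. These motions solve (1), (2) with
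$$w_i=\bar m\dot v_i-K(V(e_i)-v_i),\qquad |w_i|\le W.$$
On $J$, the velocity $v_j$ is at least $c$. It equals $c$ for $t\le-N^\theta$ and exceeds $2c$ for $t\ge0$. In particular, $S_N\ge C^{-1}\ln^2N$.

*Phase IV (the shock).* Vehicles $j,\dots,N$ enter $J$ at speed $c$, and all speeds are $O(\ln^2N)$ by Section III-A. For small $\theta$, Lemma 2(ii) gives $v_i>c/2$ on $J$. By (4) and (6), each $e_i$ with $i>j$ then stays in an interval of length
$$\omega=M-E(c/2-\rho)\le C\ln c/c .$$

For $i\ge j$ and $k\in[1.2c,1.8c]$, let $\mu_i(k)=\min_{t\in J}(p_i(t)-kt)$. This is concave in $k$, so
$$Q_i=2\mu_i(1.5c)-\mu_i(1.2c)-\mu_i(1.8c)\ge0 .$$
The minimizers for vehicle $j$ lie in $[-N^\theta,0]$, which gives $Q_j\le cN^\theta$. At both ends of $J$, $p_j-kt$ exceeds its minimum by at least $0.2cN^{1/4}$, while $|p_i-p_j|\le Mn$. Hence all minimizers are interior, and $v_i=k$ at them.

Let $s_i$ be a minimizer for $\mu_{i-1}(1.5c)$. Evaluating at the respective minimizers and using (6),
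$$\mu_i(1.5c)\le\mu_{i-1}(1.5c)-e_i(s_i),\qquad \mu_{i-1}(k)\le\mu_i(k)+E(k+\rho).$$
Consequently,
$$Q_i\le Q_{i-1}-2e_i(s_i)+E(1.2c+\rho)+E(1.8c+\rho).$$
By (4), $M-E(\lambda c)\sim k_p\ln c/(\lambda c)$ for fixed $\lambda>0$. Also $2/1.46<1/1.2+1/1.8$. So $e_i(s_i)\ge E(1.46c)$ implies $Q_i\le Q_{i-1}-1/c$. This cannot hold for all $i>j$, because $n/c>Q_j$.

For some $i$, therefore, $v_i(s_i)\le1.46c+\rho$, and hence $\dot e_i(s_i)\ge0.03c$. Taylor's formula over a time $2\omega/(0.03c)$, on a side of $s_i$ that fits in $J$, gives
$$\sup_J|\ddot e_i|\ge\frac{(0.03c)^2}{2\omega}\ge\frac{c^3}{C\ln c}.$$
So vehicle $i-1$ or $i$ has an acceleration of at least this order. Its force is at least $\bar m|\dot v|-W$, and $c\asymp\ln^2N$. ∎

### C. Bidirectional Architecture: Upper Bounds

Put $r=\bar v+\rho$ and $\Lambda=\ln N$. We first bound the tension.

**Lemma 3.** Under BD, $|\phi_i(t)|\le24rN$ for all $i$ and $t$.

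*Proof:* Initially $|\phi_i|\le\sum_j|y_j|\le rN$. For $k\ge8rN$, let $n=n(k)$ be the largest number of indices with $\phi_i>k$ at any one time. Define
$$\psi_i=(\phi_i-k)_+,\qquad d_i=\psi_i-\psi_{i+1},\qquad H(s)=\int_0^s\xi E'(k+\xi)\,d\xi.$$
Summing by parts and using $d_iy_i\ge d_i^2$,
$$\frac d{dt}\sum_iH(\psi_i)=-\sum_id_i(v_i-v_0)\le-\sum_id_i^2+r\sum_i|d_i| .$$
At most $2n$ of the $d_i$ are nonzero, and $\sum|d_i|\ge\max\psi_i$. By Cauchy–Schwarz, the derivative is nonpositive whenever $\max\psi_i\ge2rn$. Thus $\sum H(\psi_i)\le nH(2rn)$ at all times.

By (4), $E'$ varies by a factor less than $8$ on $[k,2k]$, so $H(8rn)\ge2H(2rn)$. It follows that $n(k+8rn)\le n/2$. Iterating from $k=8rN$, we reach $n=0$ after raising $k$ by at most $16rN$. Negative values are treated symmetrically. ∎

*Proof of the upper bounds in Theorem 1(b):* Extend all positions as constants to $t<0$. Then $|v_i-y_i|\le r$ and $|v_0|\le r$ at all times. Fix a horizon $t_1$ and set
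$$B=\max\Big\{\Lambda^4,\ \sup_{i,\ t\le t_1}|y_i(t)|\Big\}.$$
Then $|v_i|\le2B$, and $\phi_i$ is $B$-Lipschitz in $i$. In particular, $|\phi_i|\le B(N+1-i)$.

The proof again has four phases. We show that the stiffness varies slowly, compare velocities with their short-time averages, bound those averages, and finally bound the relative velocities.

*Phase I (slow variation).* For all sufficiently small $\delta>0$,
$$|\phi_i(s)-\phi_i(t)|\le C\delta\langle\phi_i(t)\rangle\qquad\text{if }|s-t|\le\delta^2/B^2. \tag{9}$$
To see this, put $\Phi=\langle\phi_i(t)\rangle$ and $l=\lceil\delta\Phi/B\rceil\le N+1-i$. Let $\bar e$ be the mean of $e_i,\dots,e_{i+l-1}$. At every time,
$$|V(\bar e)-\phi_i|\le B(l-1)\le\delta\Phi,\qquad |\dot{\bar e}|\le4B/l,$$
the second bound because the sum telescopes. While $|V(\bar e)|\le3\Phi$, (5) shows that $V(\bar e)$ changes at rate at most $C\Phi B^2/\delta$. This proves (9).

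*Phase II (frozen coefficients).* Fix $(i,t)$, and put $\Phi=\langle\phi_i(t)\rangle$, $a_0=a(\phi_i(t))$ and $\ell=\lfloor\delta\Phi/B\rfloor$.

Suppose first that $\ell\ge2$. Then $i+\ell\le N$. On the window $I=\{j\ge1:|j-i|<\ell\}$, define
$$Y_j=a_0(e_j-e_{j+1}),\qquad F_j=v_j-Y_j .$$
By (5) and (9), during $[t-\delta^2/B^2,t]$ we have
$$|Y_j-y_j|\le C\delta B,\qquad |F_j|\le F_*:=r+C\delta B .$$
Moreover, $\dot Y_j=a_0(v_{j-1}-2v_j+v_{j+1})$.

Let $\mathcal L$ be the discrete Laplacian on $I$ with zero boundary values. For $0<\sigma\le a_0\delta^2/B^2$, variation of constants gives
$$Y(t)=e^{\sigma\mathcal L}Y(t-\sigma/a_0)+\int_0^\sigma\mathcal Le^{s\mathcal L}F(t-s/a_0)\,ds+R . \tag{10}$$
The term $R$ averages the two boundary velocities against the exit distribution, up to time $\sigma$, of a continuous-time simple random walk. Each boundary point is either the leader or at distance $\ell$ from $i$. Kolmogorov's maximal inequality therefore bounds $R$ by $r+CB\sigma/\ell^2$ at the indices $i-1$ and $i$ that lie in $I$.

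The heat kernel on $\mathbb Z$ is unimodal with maximum at most $C(1+s)^{-1/2}$. So its first difference has $\ell^1$ norm at most $C(1+s)^{-1/2}$. The semigroup property and odd reflection then give, in the sup norm,
$$\|\nabla e^{s\mathcal L}\|\le\frac C{(1+s)^{1/2}},\quad\|\mathcal Le^{s\mathcal L}\|\le\frac C{1+s},\quad\|\nabla\mathcal Le^{s\mathcal L}\|\le\frac C{(1+s)^{3/2}}. \tag{11}$$
Here $\nabla$ is the first difference, including the zero boundary values. Taking differences in (10) yields
$$|v_{i-1}(t)-v_i(t)|\le C\big(B/\sqrt\sigma+F_*+B\sigma/\ell^2\big). \tag{12}$$
This includes $i=1$, since $|v_0|\le r$.

Now take a small constant $\kappa$, and set
$$\delta=\kappa/\Lambda,\qquad\tau_1=\kappa\delta^2/B^2,\qquad\tau=\kappa\tau_1 .$$
Let $q_j(t)=(p_j(t)-p_j(t-\tau))/\tau$ and $B_\tau=\sup_{j,\,t\le t_1}|q_j(t)|$. Average (10) over $\sigma/a_0\in[\tau_1,\tau_1+\tau]$. In this range, (5) and (11) give
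$$\sigma/\ell^2\le C\kappa,\qquad\ln(2+\sigma)\le C\Lambda,\qquad\|e^{\sigma\mathcal L}-e^{a_0\tau_1\mathcal L}\|\le C\kappa .$$
The average of $Y$ over a time interval of length $\tau$ is at most $B_\tau+F_*$ in magnitude. The integral in (10) is at most $CF_*\Lambda$. Hence
$$|y_i(t)|\le B_\tau+C\kappa B+C\Lambda, \tag{13}$$
with $C$ independent of $\kappa$.

If instead $\ell<2$, then (9) shows that $\phi_i$ and $\phi_{i+1}$ are $O(B/\delta)$ on $[t-\tau,t]$. There $|\dot y_i|\le CB^3/\delta^2$, so $y_i$ varies by at most $C\kappa^2B$. Thus (13) holds in this case too.

*Phase III (an entropy bound on the averages).* Let $b_j(t)>0$ be the divided difference of $V$ between $e_j(t-\tau)$ and $e_j(t)$, and put $b_{N+1}=0$. Define
$$(\mathcal Aq)_j=b_j(q_{j-1}-q_j)-b_{j+1}(q_j-q_{j+1}).$$
If $\bar\phi_j$ is the mean of $\phi_j$ over $[t-\tau,t]$, then
$$|\dot q_j-(\mathcal Aq)_j|\le2r/\tau,\qquad|q_j-(\bar\phi_j-\bar\phi_{j+1})|\le r,\qquad|q_0|\le r .$$
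The shape of the barrier enters through (5), (9) and Lemma 3, which give
$$\bar\phi_j^{\,2}\le C\Lambda\,b_j . \tag{14}$$

Fix $(i,t)$ and $T>0$. On $[t-T,t]$, solve $-\dot\pi=\mathcal A\pi$ backward in time, with $\pi_0=0$ and with $\pi(t)$ the $i$th unit vector. Then $\pi_j\ge0$, $\sum\pi_j\le1$ and $\int b_1\pi_1\,ds\le1$. The derivative of $\sum\pi_jq_j$ differs from $b_1\pi_1q_0$ by at most $2r/\tau$. So for every $s\in[t-T,t]$,
$$|q_i(t)|\le\Big|\sum_j\bar\phi_j(s)\big(\pi_j(s)-\pi_{j-1}(s)\big)\Big|+2r+\frac{2rT}\tau . \tag{15}$$

The entropy $\mathcal H=\sum_j\int_0^{\pi_j}\ln(1+N\xi)\,d\xi$ lies in $[0,\ln(1+N)]$, and
$$\dot{\mathcal H}=\sum_jb_j(\pi_j-\pi_{j-1})\ln\frac{1+N\pi_j}{1+N\pi_{j-1}}\ \ge\ \sum_j\frac{b_j(\pi_j-\pi_{j-1})^2}{\pi_j+\pi_{j-1}+1/N}.$$
At some time $s$, the last sum is therefore at most $2\Lambda/T$. Its denominators add up to at most $3$. By Cauchy–Schwarz and (14), the first term in (15) is at most $C\Lambda/\sqrt T$ at that time.

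Choosing $T=(\Lambda\tau)^{2/3}$ and recalling $\tau=\kappa^4/(\Lambda B)^2$, we obtain
$$B_\tau\le C+C\kappa^{-4/3}\Lambda^{4/3}B^{2/3}.$$
Fix $\kappa$ so that $C\kappa\le1/2$ in (13). Either $B=\Lambda^4$, or $B\le B/2+C\Lambda^{4/3}B^{2/3}$. In both cases $B\le C\Lambda^4$, uniformly in $t_1$. This is the bound on $S_N$.

*Phase IV (forces).* We have $\dot\phi_i=a(\phi_i)(v_{i-1}-v_i)$. If $\langle\phi_i(t)\rangle\le2B^4$, this is at most $CB^9$ in magnitude.

Otherwise apply (12) with $\delta=1/B$ and $\sigma=B^2$. Then $\ell\ge B^2$ and $F_*\le C$. The requirement $\sigma\le a_0/B^4$ holds because $a_0\ge B^8/(C\Lambda)$. So $|v_{i-1}-v_i|\le C$, and Lemma 3 with (4) gives $|\dot\phi_i|\le CN^2/\ln N$.

Hence $|\dot y_i|\le CN^2/\ln N$ always. The drag is polylogarithmic, and Lemma 1 completes the proof. ∎

### D. Bidirectional Architecture: Lower Bounds

*Proof of the lower bound in Theorem 1(b):* Take $f_i=w_i=0$ and $m_i=\bar m$. Start in uniform motion at $v_*=\bar v/2$, with $\phi_i=(N+1-i)v_*$ and zero forces. Put
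$$a_1=a(Nv_*)\asymp N^2/\ln N,\qquad \tau=(1+2\rho/v_*)/a_1 .$$
Let the leader accelerate monotonically to $2v_*$ by time $\tau/10$ and then hold that speed.

Suppose all forces stay below $\bar mv_*/(10\tau)$ in magnitude on $[0,\tau]$. Then all followers have $|v_i-v_*|\le v_*/10$. So $e_1$ grows by at least $0.8v_*\tau$, while $e_2$ changes by at most $0.2v_*\tau$. Both changes are $O(1/a_1)$, so $V'=(1+o(1))a_1$ along them by (5). Therefore
$$y_1(\tau)-v_1(\tau)\ge0.5\,a_1v_*\tau-0.1v_*>\rho,$$
contradicting (3). Thus $U_N\ge a_1/C$. ∎

*Proof of Theorem 2:* At equilibrium, $y_i-v_i=z_*:=K^{-1}(-f(v_*))\ge0$ and $\phi_i=(N+1-i)(v_*+z_*)$. Let $a_i$ be the equilibrium value of $a(\phi_i)$. For $i\le4N/5$,
$$a_i\asymp N^2/\ln N,\qquad a_{i+1}/a_i=1+O(1/N).$$
We excite the mode in which neighboring vehicles vibrate in opposition.

*Phase I (one oscillator).* For $|\zeta|<\rho-z_*$, let $g(\zeta)$ and $h(\zeta)$ be the odd and even parts of $K(z_*+\zeta)-K(z_*)$. Then $g'\ge K'(0)$, and $|h|\le|g|$ because $K$ is increasing. Set $\zeta=X=0$ for $s\le0$, and for $s>0$ solve, from rest,
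$$\zeta''=-g(\zeta)+d(s),\qquad X''=h(\zeta).$$
Here $d=\pm W/2$ starts positive and changes sign at each turning point of $\zeta$. Stop at the first time $T$ when $|g(\zeta)|=U:=2N^{1/2-\epsilon}$.

The energy $\zeta'^2/2+\int_0^\zeta g$ has derivative $W|\zeta'|/2$. The swings grow, so each adds at least a fixed positive amount of energy, and at most $W\rho$. Each swing lasts at most $\pi/\sqrt{K'(0)}$, by Sturm comparison for $\zeta'''=-g'(\zeta)\zeta'$.

Since $\int_0^zK=\frac{k_v}2\ln^2\frac{\rho+z}{\rho-z}$, the potential is $O(\ln^2N)$ wherever $|g|\le U$. So there are $O(\ln^2N)$ swings, $T=O(\ln^2N)$ and $|\zeta'|=O(\ln N)$. In each swing $g(\zeta)$ changes sign at most once, so $\int|g(\zeta)|\,ds=O(\ln N)$ over that swing. Hence $X$ and $X'$ are also polylogarithmic on $[0,T]$.

*Phase II (embedding in the platoon).* Put $\omega_i=2\sqrt{a_i/m}$ and $j=\lfloor N/2\rfloor$. By (5) and the monotonicity of $a$ on $[0,\infty)$, we have $\omega_i/\omega_j\le1+C_1|i-j|/N$ for a constant $C_1$. For $0\le t\le T/\omega_j$, define
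$$s_i(t)=\omega_it-(C_1+4)\,T\,|i-j|/N .$$
Then $s_i\le T$ for all $i$, and $s_i\le0$ when $|i-j|\ge N/4$. Displace vehicle $i$ from its cruising motion by
$$\tilde p_i(t)=\frac{X(s_i)-(-1)^i\zeta(s_i)}{4a_i}.$$
The displacements and their velocities vanish at $t=0$.

Where the displacements are nonzero, $s_{i+1}-s_i=O(T/N)$. Using (5), we find that $\phi_i$ changes by $(-1)^i\zeta(s_i)/2+O(N^{-1+o(1)})$, and $v_i$ by $O(N^{-1+o(1)})$. Thus
$$y_i-v_i=z_*+(-1)^i\zeta(s_i)+O(N^{-1+o(1)}).$$
We have $|K(z_*\pm\zeta)|\le CU$, $K'\le C(1+K^2)$ and $U^2N^{-1+o(1)}\to0$. So the motion satisfies (3), and
$$u_i=K\big(z_*+(-1)^i\zeta(s_i)\big)+o(1).$$

On the other hand, differentiating $\tilde p_i$ twice gives exactly
$$m\dot v_i=K\big(z_*+(-1)^i\zeta(s_i)\big)-K(z_*)-(-1)^id(s_i),$$
where $d=0$ for $s\le0$. The motion therefore solves (1), (2) with
$$w_i=m\dot v_i-u_i-f(v_i)=-(-1)^id(s_i)+o(1),$$
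which is at most $W$ in magnitude for large $N$.

Finally, one of $|K(z_*\pm\zeta(T))|$ is at least $U$. Replacing $(\zeta,d)$ by $(-\zeta,-d)$ if necessary, we obtain $|u_j(T/\omega_j)|\ge U-o(1)\ge N^{1/2-\epsilon}$. ∎

**Remark 3.** *(Scope)* The results are worst-case and asymptotic, and they do not rank the architectures for short platoons. The disturbances in Theorem 2 have frequencies of order $N^{1+o(1)}$, so the theorem does not cover disturbances of fixed bandwidth. For a leader at constant positive speed, our results place the BD growth exponent between $1/2$ and $2$; we have not determined it.
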